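# Empathy prevails but fairness vanishes in large group-structured populations with rare mutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Empathy, the rule of demanding exactly what one offers, is a leading explanation of fair behavior in the ultimatum game. We test this explanation in the group-structured Moran process of Zhang, Liu and Li, where a mutant is empathetic with probability $\alpha$. We fix the number of groups, the migration probability $0<v<1$ and the intensity of selection $0<\omega<1$, take the rare-mutation limit, and then let the population size $N$ grow. For every $0<\alpha<1$, we prove that empathetic players take over the population, and yet the mean offer is at most $N^{-1/2+o(1)}$. For $\alpha=1$, the mean offer stays bounded away from zero. In a single group, it is asymptotic to $\sqrt{3\log N/N}$ for fixed $0<\alpha<1$, and reaching the fair split as $\alpha\to1$ requires exactly $1-\alpha\le(27/32)^{(1-o(1))N}$. We also treat the infinite-population dynamics with mutation probability $u$. For $\alpha=1$, all atomless initial states converge to an explicit offer distribution, which is least fair at a unique intermediate $u$. For $\alpha<1$, with a single group or global migration, every equilibrium has mean offer $O(\sqrt u)$.

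## I. Introduction

In the ultimatum game, a proposer suggests how to divide a unit sum, and a responder either accepts or leaves both players with nothing. A selfish responder should accept any positive share, so a selfish proposer should offer almost nothing. Human subjects instead make generous offers and reject small ones [1].

Evolutionary explanations of this behavior include reputation [2], spatial structure [3], and noise or weak selection [4,5]. The noise-based results depend on how mutations are modeled [6]. With diffusive mutation, numerical evidence suggests that offers decline slowly to zero as mutation vanishes [7].

Empathy is another prominent explanation. Fair offers evolve when everyone is required to demand what they offer [8,9]. Page and Nowak found that a small imposed proportion of such players suffices, but that selection removes empathy in an unstructured population [10]. Iranzo et al. observed that empathy can be selected when interactions are restricted [11]. Zhang, Liu and Li [12] therefore studied groups connected by migration, with a proportion $\alpha$ of empathetic mutants. Their simulations indicate that empathy promotes fairness at low mutation probabilities. Their closed formula concerns weak selection. Under strong selection they solved discretized replicator equations numerically, and found for $\alpha=1$ that fairness is lowest at an intermediate mutation probability.

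Here, we ask how much empathy is needed for fairness to survive selection of fixed intensity in a large population. For the model of [12] with rare mutations, the answer is essentially all of it. Empathy is selected, even in a single group, but the offers it protects tend to zero whenever $0<\alpha<1$. For a single group we find the sharp crossover to fairness. For an infinite population we solve the purely empathetic case and bound the equilibria of the mixed case. We use the embedded-chain approach to rare mutations [13,14] and, for one group, standard fixation asymptotics [15]. With several groups, the fixation formula behind those asymptotics is unavailable, and we prove the required estimates directly.

## II. Model

There are $N$ players in $M$ groups. A strategy $s=(p,q)\in[0,1]^2$ consists of an offer $p$ and a demand $q$. Two players meet once in each role, so $s$ earns
$$a(s,s')=(1-p)\mathbf 1_{p\ge q'}+p'\mathbf 1_{p'\ge q}$$
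against $s'=(p',q')$. A strategy is *empathetic* if $q=p$. It is *compatible* if $q\le p$, and *incompatible* otherwise. Against itself it earns $1$ if compatible and $0$ if not.

A player's fitness is $1-\omega+\omega P$, where $P$ is the total payoff against all other members of the group and $0<\omega<1$. In each step, a parent is chosen in proportion to fitness, and its offspring replaces a uniformly chosen player. The offspring of a parent in group $k$ joins group $j$ with probability $m_{kj}$. It stays with probability $1-v$, where $0<v<1$. Otherwise it moves to a random neighbor on a circle (local migration) or to a random other group (global migration). For $M=1$ we set $m_{11}=1$. With probability $u$, the offspring draws a new strategy from
$$\mu=\alpha\,\mathrm{Unif}\{(p,p):0\le p\le1\}+\beta\,\mathrm{Unif}[0,1]^2,\qquad \beta=1-\alpha .$$

As $u\to0$, the stationary population becomes monomorphic, and its strategy has a limiting law $\nu_N$ (Appendix A). We write $\langle\cdot\rangle$ for averages under $\nu_N$.

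For an infinite population, let the measure $x_j$ describe group $j$, with total mass one over all groups. Put $\pi_k(s)=\int a(s,s')x_k(ds')$, $\phi_k=\int\pi_k\,dx_k$ and $\Phi=\sum_k\phi_k$. The replicator–mutator equation is
$$\dot x_j=\frac1\Phi\sum_k m_{kj}\big[(1-u)\pi_kx_k+u\phi_k\mu\big]-x_j. \tag{1}$$
Offers and demands may also be restricted to a grid $\{0,\Delta,\dots,1\}$, with $\Delta=0$ denoting the continuum. For $M=1$ and $\alpha\in\{0,1\}$, the grid version is the system used in [12].

## III. Results

We begin with finite populations and rare mutations.

**Theorem 1.** *Fix $M\ge1$, $0<v<1$, $0<\omega<1$ and either migration pattern, and let $N\to\infty$.*

*(a) If $0<\alpha<1$, then $\langle p\rangle$, $\langle q\rangle$ and the non-empathetic fraction $\nu_N(p\ne q)$ are all at most $N^{-1/2+o(1)}$.*

*(b) If $\alpha=1$, then $\liminf\langle p\rangle>0$.*

The mechanism can be understood as follows. A population playing $(p,p)$ rejects all lower offers, so empathetic states last a long time. Eventually, an independent mutant with almost the same offer and a smaller demand fixes by drift. Lower offers can then invade, and the decline pauses at the next empathetic mutant. Empathy thus occupies nearly all the time, while offers move down a ratchet.

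Offers can also rise, when a mutant that rejects the resident's offer crosses the barrier of a coordination game. In a single group, the barrier to the offer $r$ has height $NV(r)$, where
$$V(r)=\int_0^r\log\frac{1-x+rx}{1-r+rx}\,dx .$$
This function is increasing, with $V(r)=r^2/2+O(r^3)$ and $V(1/2)=\log(32/27)$. Balancing the two movements gives a sharp law.

**Theorem 2.** *Let $M=1$ and $0<\omega<1$. Let $\alpha=\alpha_N\in(0,1]$ satisfy $\inf_N\alpha_N>0$. Define $p_N\in(0,1/2]$ by*
$$NV(p_N)=\min\Big\{N\log\frac{32}{27},\ \log\frac{N^{3/2}}{1-\alpha_N}\Big\}.$$
*Then $\langle|p-p_N|\rangle+\langle|q-p_N|\rangle=o(p_N)$. In particular:*

- *for fixed $0<\alpha<1$, $\langle p\rangle\sim\langle q\rangle\sim\sqrt{3\log N/N}$;*
- *$\langle p\rangle\to1/2$ if and only if $1-\alpha_N\le(27/32)^{(1-o(1))N}$.*

For fixed $0<\alpha<1$, the leading term depends on neither $\alpha$ nor $\omega$. At $N=50$, a size simulated in [12], it is about $0.48$. This suggests why the collapse is hard to see in small populations.

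We next take the population to be infinite from the start.

**Theorem 3.** *Consider Eq. (1) with $0<u<1$.*

*(a) Let $\alpha=1$ and $\Delta=0$, with either migration pattern, and put $h=(1-u)/u$. From every atomless initial state on the empathetic strategies, the offer distribution in each group converges weakly to the law with quantile function*
$$Q(z)=z\big(1-2hK(z)\big),\qquad K(z)=\int_z^1\big(r-\tfrac12\big)e^{h(z^2-r^2)}dr .$$
*Its mean is*
$$\frac12-\int_0^1\Big(\frac12-r\Big)e^{-hr^2}dr. \tag{2}$$
*This mean tends to $1/2$ as $u\to0$ and as $u\to1$. It decreases strictly up to a unique $u_*\in(0,1)$ and increases strictly thereafter.*

*(b) Let $0\le\alpha<1$, and let $M=1$ or migration be global. Every equilibrium has mean offer at most $C(\sqrt u+\Delta^{1/3})$, where $C$ depends only on $M$ and $v$.*

Part (a) explains the intermediate minimum observed in [12], and shows that it does not depend on the group structure. Evaluating (2) gives a minimum of about $0.40$ at $u_*\approx0.17$.

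## IV. Discussions and Conclusions

The survival of empathy and the evolution of fairness are separate questions. Under rare mutations, the empathetic fraction tends to one for every fixed $\alpha>0$, with or without groups. Nevertheless, any fixed positive proportion of independent mutants destroys fairness as $N$ grows. Theorem 3 shows a similar contrast between $\alpha=1$ and $\alpha<1$ in the opposite order of limits. In these regimes, an explanation of fairness by empathy must also explain why offers and demands almost never mutate independently.

Several questions remain open. Theorems 1 and 2 take $u\to0$ before $N\to\infty$ and keep $M$ fixed. They do not cover fixed mutation probabilities, many small groups, or the mutation scheme of [10]. For $\alpha=1$ and rare mutations, we identify the limit $1/2$ only for one group. Finally, Theorem 3(b) concerns equilibria. These exist on every grid by Brouwer's theorem, but we do not prove their existence in the continuum, or convergence to them.

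## Appendix

The positive constants $c,C$ may change from line to line, but never depend on $N$ or on the strategies. We write $A\asymp B$ when $cB\le A\le CB$. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$, uniformly in the strategies.

We use Azuma's inequality and Freedman's inequality [16]. The latter states that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $\sigma^2$, ever exceeds $z$ with probability at most $\exp(-z^2/(2\sigma^2+2bz))$.

### A. The embedded chain

Take a monomorphic $s$-population whose group sizes are stationary. Give the next newborn the strategy $s'$, switch off mutation, and let $\rho(s,s')$ be the probability that $s'$ fixes. All fitnesses lie in $[1-\omega,2N]$, so $\rho\ge N^{-CN}$.

The process observed just before mutations has the same stationary law as the full process. As $u\to0$, fixation and equilibration of the group sizes occur between successive mutations with probability tending uniformly to one. The observed kernel therefore converges uniformly in total variation. Its limit satisfies Doeblin's condition, so the stationary laws converge as well. Hence $\nu=\nu_N$ is the stationary law of the chain that jumps from $s$ to $ds'$ at rate $\rho(s,s')\mu(ds')$. It satisfies
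$$\lambda(s)\nu(ds)=\iota(s)\mu(ds),\qquad \lambda(s)=\int\rho(s,s')\mu(ds'),\quad \iota(s)=\int\rho(\tilde s,s)\nu(d\tilde s). \tag{3}$$
The *flux* of a class of jumps is its stationary frequency.

Jumps between compatible strategies are of four kinds.

| Jump | Condition | Mutant earns | Resident earns | $\rho(s,s')$ |
|---|---|---|---|---|
| descent | $q\le p'<p$ | $1+p-p'$ | $1-p+p'$ | $\rho_0(p-p')$ |
| reset | $q'\le p\le p'$ | $1+p-p'$ | $1-p+p'$ | $\rho_0(p-p')$ |
| climb | $p<q'$ | $1-p'$ | $p'$ | $\rho_1(p')$ |
| drop | $p'<q$ | $p$ | $1-p$ | $\rho_1(1-p)$ |

The last column defines $\rho_0$ and $\rho_1$. Given its new offer, a descent ends at an empathetic strategy with probability $\alpha/(\alpha+\beta p')\ge\alpha$. After a reset, the demand is uniform on $[0,p]$.

### B. Fixation probabilities in groups

Throughout this section two strategies are present. Let $n_k$ be the size of group $k$, and let $B_k$ be the probability that it supplies the parent.

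**Lemma 1.** *For every $\delta>0$ there is $c>0$ with the following property. If a compatible strategy has at least $\delta N$ carriers, then $N$ steps later it has at least $cN$ carriers in every group, except with probability $e^{-cN}$.*

*Proof.* Some group has $\delta'N$ carriers, where $\delta'=\delta/M$. It keeps half of them for $\delta'N/2$ steps. Their total fitness is at least $cN^2$, while that of the population is at most $2N^2$. During this time, each group that they can reach, including their own, therefore receives $cN$ newborn carriers. Deaths are uniform, so a fixed fraction of these newborns survives until step $N$. Both statements have exponentially small failure probability by Azuma's inequality. Repeating the argument with smaller $\delta'$ reaches all groups in at most $M$ rounds. ∎

**Lemma 2.** *Let $\tau$ be continuous and nondecreasing, with $\tau(y)<y$ on $[y_1,y_2]\subset(0,1]$. Suppose that one strategy has frequency $y_k$ in group $k$ and holds a share $T_k\le\tau(y_k)+O(1/N)$ of that group's fitness. Suppose also that each group keeps $cN$ carriers of a compatible strategy. There is a constant $K$ such that, if $\max_jy_j\le y_2$ initially, then $\max_jy_j\le y_1$ after $KN$ steps, except with probability $e^{-cN}$.*

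*Proof.* The increments of $y_j$ are $O(1/N)$, with conditional mean
$$\frac1{n_j}\sum_kB_km_{kj}(T_k-y_j)+O(N^{-2}),$$
and all $B_k\ge c$. When the maximum lies near $[y_1,y_2]$, every coordinate close to it therefore has drift at most $-c/N$. By Azuma's inequality, the martingale parts stay below any fixed constant for $KN$ steps, except with exponentially small probability. After these parts are subtracted, the maximum decreases at rate $c/N$ until it is below $y_1$ by a fixed margin, and it cannot return. ∎

We also need a crude elimination bound. Suppose that a strategy has at most $\xi N$ carriers, and that its rival supplies each parent with probability at least $1/7$. Then the carriers die in consecutive steps, without reproducing, with probability at least
$$\prod_{i\le\xi N}\frac{i}{7N}\ge(\xi/20)^{\xi N}. \tag{4}$$
The exponential cost in (4) tends to zero with $\xi$.

**Lemma 3.** *There is $\delta_0\in(0,1/8]$ such that the following hold.*

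*(i) If the resident is compatible and $p-q\le\delta_0$, an incompatible mutant with $q\le p'<q'\le p$ has exponentially small fixation probability.*

*(ii) If the resident is incompatible, every empathetic mutant with offer in $[1/6,5/6]$ fixes with probability at least $c$.*

*Proof.* In a mixed encounter, let the incompatible strategy earn $a$ and the compatible one earn $b$. In (i), $a+b=2$ and $a\le1+\delta_0$. In (ii), either $a=b=0$, or $a+b=1$ and $a\le5/6$. Thus $a\le5b$ in all cases.

Let the compatible strategy have $X$ carriers and total payoff $U\ge X(X/M-1)$. Its rival has total payoff at most $5U$. The odds that $X$ moves up rather than down equal the ratio of the two mean fitnesses. For $X\le N/7$, this ratio is at least
$$\frac{1-\omega+\omega U/X}{1-\omega+\frac56\omega U/X}.$$
This is at least $1$, and at least $1+c$ when $X\ge2M$. Hence $X$ reaches $N/7$ from $1$ with probability at least $c$. Afterwards, it falls below $N/8$ within $t$ steps with probability at most $te^{-c_1N}$, where $c_1$ does not depend on $\delta_0$.

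Now start from any state with $X\ge N/8$. With probability $1-o(1)$, $X$ stays above $N/9$ for any prescribed $O(N)$ steps, and Lemma 1 applies. In a group where the incompatible strategy has frequency $y$, its share of fitness is $ay/(1-y+(a+b)y)+O(1/N)$, or $O(1/N)$ if $a=b=0$. We may therefore apply Lemma 2 with $\tau(y)=y-y^2/6+\delta_0$ on $[3\sqrt{\delta_0},1]$.

By (4), for small $\delta_0$, the incompatible strategy then disappears within $O(N)$ steps with probability at least $e^{-c_1N/4}$. Repeating this attempt for $e^{c_1N/2}$ steps shows that, from $X\ge N/7$, the compatible strategy fixes except with exponentially small probability. Both claims follow. ∎

Fix a small $\gamma>0$, and put $\eta=N^{-1-\gamma}$ and $p_0=N^{-1/2+\gamma}$.

**Lemma 4.** *Let the resident be compatible.*

*(i) The function $\rho_0$ is nondecreasing. Moreover, $\rho_0(d)\asymp1/N$ for $|d|\le\eta$, and $\rho_0(d)$ is negligible for $d\le-N^{-1+\gamma}$.*

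*(ii) Any mutant that earns $a\le1-p_0$ per encounter with the resident has negligible fixation probability.*

*Proof.* Let $x_k$ be the mutant frequency in group $k$, and let $T_k$ be the mutants' share of its fitness. Define a *reference process* by keeping $T_k$, but choosing the parent's group with probability proportional to $n_k(1-\omega+\omega(n_k-1))$. Its group sizes evolve as in the resident population, regardless of types.

*Conditioning on the demography.* In the reference process, condition on the groups of the parent, the newborn and the dead player at all steps up to $N^3$. By Lemma 1, we may assume that all $n_j\ge cN$. We may also assume that each pair $(k,j)$ with $m_{kj}>0$ occurs at least $cN$ times in any $N$ consecutive steps. For a birth from $k$ into $j$,
$$x(t+1)=L_tx(t)+\frac{T_k-x_k}{n_j}e_j+\text{martingale increment}. \tag{5}$$
Here $n_j$ is the updated size, and the stochastic matrix $L_t$ replaces $x_j$ by $x_j+(x_k-x_j)/n_j$.

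The matrices $L_t$ govern an ancestral lineage traced backwards. During $N$ steps, the lineage stays put, or makes any prescribed allowed move, with probability at least $c$. Products of $MN$ consecutive matrices therefore have all entries at least $c$.

Define reproductive values by $w(t)=w(t+1)L_t$, with $w(N^3)$ uniform, and put $z_t=w(t)\cdot x(t)$. Then $w_j(t)\ge c$ at all times used below. Hence $z_t\asymp\max_jx_j(t)$ and $z_0\asymp1/N$.

*An extinction estimate.* Suppose that $T_k\le(1-\sigma)x_k$ whenever $x_k\le\xi$, where $\sigma,\xi\le1$ and $N\sigma\xi\ge N^{\gamma/3}$. We claim that, apart from negligible probability, the reference mutant dies out by time $t_1=\lceil\sigma^{-1}N\log^2N\rceil$ without any $x_j$ exceeding $\xi$.

Until some $x_j$ exceeds $\xi$, the process $z_t$ is a supermartingale. Its martingale increments are $O(1/N)$ and have variance $O(\xi/N^2)$. By Freedman's inequality, the level $\xi$ is exceeded by time $t_1$ with probability at most $\exp(-cN\sigma\xi/\log^2N)$.

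Now kill the process when that level is exceeded. Each coordinate in (5) is updated $cN$ times in $N$ steps. Thus the largest expected frequency contracts by a factor $1-c\sigma$ every $N$ steps, and is negligible at time $t_1$. This proves the claim.

*Proof of (i).* All offers are accepted, so the reference process is the true process, and
$$T_k=x_k+d\,x_k(1-x_k)\frac{\omega n_k}{1-\omega+\omega(n_k-1)} .$$
This is nondecreasing in $d$ and in the number of mutants in the group. A monotone coupling shows that $\rho_0$ is nondecreasing. The extinction estimate with $\xi=1/3$ and $\sigma=|d|/2$ handles $d=-N^{-1+\gamma}$.

For $d=0$, $z_t$ is a martingale. Two ancestral lineages can be brought to the same group in $O(N)$ steps with probability $c$. They then coalesce within $N$ further steps with probability $c/N$. Absorption therefore occurs by time $t_2=N^2\log^2N$, apart from negligible probability, and $\rho_0(0)\asymp1/N$.

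For $|d|\le\eta$, the one-step likelihood ratio against $d=0$ is $1+O(d)$, and $t_2d^2\le N^{-\gamma}$. By Azuma's inequality, the likelihood ratio at time $t_2$ lies in $[1/2,2]$ apart from negligible probability under either law. Hence $\rho_0(d)\asymp1/N$.

*Proof of (ii).* Take $\sigma=(1-a)/2$ and $\xi=N^{-1/2-\gamma/2}$. For $x_k\le\xi$ we have $T_k=x_k(a+O(\xi))$. The extinction estimate therefore applies to the reference process, and $|T_k-x_k|\le3\sigma x_k$.

Two rows of a product of $t$ consecutive matrices $L$ differ by at most $Ce^{-ct/N}$. Iterating (5) and applying Freedman's inequality, we obtain
$$\max_{i,j}|x_i-x_j|\le\chi:=C\big(\sigma\xi+\sqrt{\xi/N}\,\log N\big) \tag{6}$$
until extinction, apart from negligible probability.

The true fitness of group $k$ is its reference fitness multiplied by $1-\psi(x_k)+O(1/N)$. Here $\psi$ is a quadratic with bounded coefficients and $\psi(0)=0$. While (6) holds, the true and reference values of $B_k$ thus differ by a factor $1+O(\chi)$.

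Stop at extinction, at time $t_1$, or when one of the bounds $n_j\ge cN$, $x_j\le\xi$ or (6) first fails. The stopped likelihood ratio has second moment at most $\exp(Ct_1\chi^2)$, and
$$t_1\chi^2\le CN^{-\gamma}\log^4N\to0 .$$
By the Cauchy–Schwarz inequality, stopping without extinction is negligible for the true process too. ∎

### C. Proof of Theorem 1

**Part (a).** Put $p_1=N^{-1/2+2\gamma}$. Let $E[a,b]$ be the set of empathetic states with offers in $[a,b]$, and put $E=E[0,1]$ and $E_*=E[1/6,5/6]$. Let $I$ be the set of incompatible states. By Lemma 4, descents and resets give
$$\lambda(p,q)\ge\frac cN\big[p-q+p\min(1-p,\eta)\big]\qquad(q\le p). \tag{7}$$

Call a compatible state *regular* if $q\ge p_0$ and $p-q\le\delta_0$. By Lemmas 3 and 4, all jumps from a regular state have negligible total rate, except for:

- descents;
- resets raising the offer by at most $N^{-1+\gamma}$, whose total rate is at most $CpN^{-2+\gamma}$;
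- jumps to offers below $q$, when $p>1-p_0$.

*Step 1: the ratchet.* We claim that, from any state in $E[p_1,1-\eta]$, the chain visits $E[p_0,p_1]$ within $\log^2N$ jumps with probability at least $c$. By (7), negligible rates can be ignored at the states used below.

First let $p\le\delta_0/2$. A jump ending at an offer of at least $p_1$ produces a demand below $p_0$ with probability at most $N^{-\gamma}$. We may therefore assume that the chain stays regular while its offer is at least $p_1$.

The next jump is a reset, or a descent which with probability at least $\alpha$ ends in $E$ and is followed by a reset. With probability close to $1/2$, a reset makes the demand at most half the offer. Descents then dominate the exit rate. Since $\rho_0$ is nondecreasing, a descent ends in the lower half of $[q,p]$ with probability at least $1/2$.

Thus, with probability at least $c$, each block of three jumps multiplies the offer by at most $4/5$ or takes it below $p_1$. The intervening increases are at most $N^{-1+\gamma}$ each. With probability $1-o(1)$, the offer therefore falls below $p_1$ within $\frac12\log^2N$ jumps. The crossing is a descent from a regular state, so it ends in $E[p_0,p_1]$ with probability at least $\alpha$.

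Now let $p>\delta_0/2$. With probability at least $c$, a reset creates a gap $p-q'\in[\delta_0/8,\delta_0/4]$, and the next descent ends in $E$, in the lower half of the gap. This lowers the offer by an amount between $\delta_0/20$ and $\delta_0/4$.

The only competing jumps that matter occur at offers above $1-p_0$, where the demand exceeds $5/6$. Such a jump is either a drop, which ends in $E_*$ with probability at least $c$, or a jump into $I$. In the latter case the next jump ends in $E_*$ with probability at least $c$, by Lemma 3(ii). A bounded number of jumps therefore reaches $E[\delta_0/4,\delta_0/2]$ with probability at least $c$. This proves the claim.

*Step 2: flux bounds.* The measure $\lambda\nu$ is invariant for the jump chain, and $\lambda\le Cp_1N^{-2+\gamma}$ on $E[p_0,p_1]$. Step 1 gives
$$\int_{E[p_1,1-\eta]}\lambda\,d\nu\le C\log^2N\int_{E[p_0,p_1]}\lambda\,d\nu\le J:=N^{-5/2+4\gamma}. \tag{8}$$
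In particular, the flux into $E_*$ is at most $J$. Considering jumps into $E_*$ from $I$ and by drops yields
$$\nu(I)+\int_{5/6<q\le p}\rho_1(1-p)\,d\nu\le CJ. \tag{9}$$
The flux into $I$ is also at most $CJ$, since $\lambda\le1$. Finally, (7) and (8) give
$$\int_{E[0,1-\eta]}p\,d\nu\le p_1+CN^{2+\gamma}J. \tag{10}$$

*Step 3: offers close to one.* For a compatible target with $p>1-\eta$, Lemma 4 and (9) give $\iota\le C/N$, while (7) gives $\lambda\ge c(1-q)/N$. By (3), for $g\le\eta$, the non-empathetic compatible states with $p>1-g$ have weight at most $Cg\log(1/g)$.

Descents into $(1-g,1-g)$ come only from these states. Resets contribute nothing, climbs are negligible, and (9) bounds the remaining inflow. Since also $\lambda\ge N^{-CN}$,
$$\nu(E[1-\eta,1])\le C\int_0^\eta\Big(J+\frac gN\log\frac1g\Big)\min\Big(\frac Ng,N^{CN}\Big)dg\le C(JN^2+\eta)\log N. \tag{11}$$

*Step 4: the remaining non-empathetic states.* Let $q<p\le1-\eta$. Every descent, climb or drop into $(p,q)$ contributes equally to $\iota(p,p)$. Hence
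$$\iota(p,q)\le\iota(p,p)+\nu(I)+\iota_+(p),\qquad \iota_+(p)=\int_{\tilde q\le\tilde p\le p}\rho_0(\tilde p-p)\,\nu(d\tilde s).$$
By Lemma 4, $\int_0^1\iota_+(p)\,dp\le CN^{-2+\gamma}$.

Mutants offering at least $p$ play the same game against $(p,q)$ as against $(p,p)$. Thus $\lambda(p,p)\le\lambda(p,q)+\lambda_-(p)$, where $\lambda_-(p)$ is the rate of jumps from $(p,p)$ to lower offers. Lemma 4(ii) and Step 2 give $\int_E\lambda_-\,d\nu\le CJ$. Moreover, (7) gives $\int_0^p dq/\lambda(p,q)\le CN\log N$.

Substituting these bounds in (3), and using $\alpha\,\iota(p,p)\,dp=\lambda(p,p)\,\nu|_E(dp)$, we find
$$\nu(q<p\le1-\eta)\le\frac1\alpha\int_Ep\,d\nu+CN\log N\,(J+N^{-2+\gamma}).$$
Together with (9), (10) and Step 3, this bounds $\langle p\rangle$, $\langle q\rangle$ and $\nu(p\ne q)$ by $N^{-1/2+6\gamma}$ for large $N$. Since $\gamma$ is arbitrary, (a) follows.

**Part (b).** Only climbs and drops occur. Both strategies are compatible, so Lemma 1 keeps all groups of order $N$, with exponentially small failure probability per step. A mutant with fixation probability $\rho_1(r)$ has fitness share
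$$T_r(x)=x+\frac{x(1-x)(x-r)}{1-x+x^2}$$
in a group where its frequency is $x$, up to $O(1/N)$. This function increases in $x$. Its rival, at frequency $y=1-x$, has share $T_{1-r}(y)$.

Suppose that $r\ge1/2$ and all $x_j\le1/8$. Lemma 2 on $[1/16,1/8]$ restores this condition after each block of $O(N)$ steps, except with probability $e^{-c_1N}$. Lemma 2 on $[\xi,1/8]$, followed by (4) with small $\xi$, eliminates the mutant with probability at least $e^{-c_1N/4}$ per attempt. As in Lemma 3, its fixation probability is at most $e^{-c_2N}$ for some $c_2>0$.

Next let $r\le2\delta$, with $\delta$ small. Force $O(\delta N)$ successive mutant births and resident deaths, first in the mutant's own group and then along migration routes, until every group has $3\delta N$ mutants. This has probability at least $(c\delta)^{C\delta N}$. Lemma 2 then brings the resident frequency below $1/8$ in every group, and the preceding paragraph eliminates the resident. Thus $\rho_1(r)\ge e^{-c_2N/2}$ for sufficiently small $\delta$.

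The upward and downward fluxes across any offer level are equal. Across $1/2$, both are at most $e^{-c_2N}$. Drops from offers below $1/2$ also have rate at most $e^{-c_2N}$. Balancing the fluxes across $\delta$ gives
$$\delta e^{-c_2N/2}\,\nu(p<\delta)\le2e^{-c_2N}.$$
Hence $\liminf\langle p\rangle\ge\delta$. ∎

### D. Proof of Theorem 2

Constants now depend only on $\omega$ and $\inf\alpha_N$. Put
$$\Lambda=NV(p_N),\qquad \zeta=N^{-3/2}e^{-\Lambda}.$$
For large $N$ we have $\beta N^{-3}\le\zeta\le N^{-3}$. Differentiation gives $V'(r)\asymp r$ on $(0,2/3]$, so $Np_N^2\asymp\Lambda\to\infty$.

*Fixation estimates.* If $f_i$ and $g_i$ are the mutant and resident fitnesses when there are $i$ mutants, then
$$\rho^{-1}=\sum_{k=0}^{N-1}\prod_{i=1}^k\frac{g_i}{f_i}.$$
For $\rho_0(d)$ we have $f_i-g_i=\omega dN$. Bounding the sum by geometric series gives
$$\rho_0(d)\ge c\max(d,1/N)\quad(d\ge-1/N),\qquad \rho_0(-d)\le CN^{-1}e^{-cNd}\quad(d\ge0).$$

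For $\rho_1(r)$ with $r\le2/3$ and $k\le3N/4$, the logarithm of the $k$th product is
$$N\int_0^{k/N}\log\frac{1-x+rx}{1-r+rx}\,dx+O(1).$$
The integrand has the sign and order of $r-x$, and later products are smaller still. The function $\rho_1$ is decreasing, and Laplace's method gives
$$\rho_1(r)\asymp N^{-1/2}e^{-NV(r)}\quad(r\le\tfrac23),\qquad \int_\theta^1r\rho_1(r)\,dr\le CN^{-3/2}e^{-NV(\theta)}\quad(\theta\le\tfrac12). \tag{12}$$

For an incompatible mutant and a compatible resident, the same formula gives four bounds.

- If neither offer is accepted, $\rho$ is exponentially small.
- If only the resident's offer is accepted, $\rho\le\rho_1(1-p)$.
- If only the mutant's offer is accepted, then $g_i-f_i=\omega(Np'-1)$. Hence $\rho\le2/N$, and $\rho$ is negligible for $p'\ge N^{-0.9}$.
- If both are accepted and $p-p'\le2/3$, then $\rho$ is exponentially small. In the worst case $p-p'=2/3$, the last product has exponential rate $\int_0^1\log\frac{1-2x/3}{(5/3)(1-x)}dx=\log\frac{3\sqrt3}{5}>0$.

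*A drift inequality.* Put $F(p)=(\min(p,2/3)-p_N)_+$ and $G(q)=(\min(q,3/5)-p_N)_+$. For a small constant $\varepsilon$, define $f=F(p)+\varepsilon G(q)$ on compatible states, and $f=F(1)+\varepsilon G(1)$ on $I$. By Lemma 3(ii), the drift of $f$ on $I$ is at most $-c$.

At a compatible state, let $W$ be the mean rate at which descents and drops decrease $F$. Let $\lambda_D\ge c(p-q)/N$ be the rate of descents. Then
$$W\ge c\,(G(p)-G(q))\lambda_D,\qquad W\ge cF(p)\rho_1(1-p)\quad\text{if }p\ge\tfrac12. \tag{13}$$
For the first bound, at least a fraction $\alpha/20$ of descents ends in the lowest twentieth of $[q,p]$. Each such descent lowers $F$ by at least $c(G(p)-G(q))$. This follows from convexity when $p\le2/3$, is trivial when $q\ge3/5$, and otherwise follows from $p'\le0.62$. For the second bound, use empathetic mutants with $p'\le1/4$, which at least halve $F$.

For small $\varepsilon$, the contributions to the drift of $f$ are as follows.

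1. Descents and drops contribute at most $-W+\varepsilon(G(p)-G(q))\lambda_D\le-5W/6$.
2. Resets have rate at most $C\beta pN^{-2}$, and at least $c\beta pN^{-2}$ if $p\le1-1/N$. They increase $F$ at mean rate at most $C\beta N^{-3}$. Their mean change in $G$ is at most $(G(p)-G(q))-cG(p)$. The first term contributes at most $W/6$ if $p-q\ge1/N$, and at most $C\beta N^{-3}$ otherwise. The second contributes at most $-c\beta N^{-2}pG(p)$ if $p\le1-1/N$. For larger $p$, the bound $W\ge cN^{-1/2}$ supplies such a term instead.
3. Climbs contribute at most $C\zeta$, by (12).
4. Apart from a term $C\beta N^{-3}+C\beta N^{-1.9}\mathbf 1_{q<N^{-0.9}}$, jumps into $I$ occur only when $p>2/3$. They then increase $f$ by at most $\varepsilon$. Their rate is at most $\rho_1(1-p)+\mathbf 1_{q<1/3}\le CW$, so they contribute at most $W/6$.

Let $\mathcal B_\theta$ be the set of compatible states with $q<\theta$. The stationary mean drift is zero. With integrals taken over compatible states, we obtain
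$$\beta N^{-2}\!\int p(p-p_N)_+\,d\nu+\int_{p\ge1/2}(p-p_N)\rho_1(1-p)\,d\nu+\nu(I)\le Z, \tag{14}$$
where $Z=C\zeta+C\beta N^{-1.9}\nu(\mathcal B_{N^{-0.9}})$.

Put $R=\nu(I)+\int\rho_1(1-p)\,d\nu$. Splitting this integral at $3/5$, or at $1/2+1/N$, gives
$$R\le CZ+\rho_1(2/5)\le CN^{-1.9},\qquad R\le CN(Z+\zeta). \tag{15}$$

*Small demands.* Let $\theta\le1/2$. Every state of $\mathcal B_\theta$ leaves that set at rate at least $cN^{-1}e^{-NV(\theta+2N^{-1/2})}$. If $p<\theta+N^{-1/2}$, use empathetic climbs to offers in $[\theta+N^{-1/2},\theta+2N^{-1/2}]$. Otherwise, use empathetic descents to offers in $[\theta,\theta+N^{-1/2}/2]$.

Let $D_\theta$ be the flux of descents starting at offers of at least $\theta$. These start at non-empathetic states. A fraction at most $\beta$ of descents ends at non-empathetic states, so balancing the flux through such states with $p\ge\theta$ gives
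$$D_\theta\le\beta D_\theta+C\beta N^{-2}+\beta\int_\theta^1r\rho_1(r)\,dr+R .$$
Climbs cannot enter $\mathcal B_\theta$ from outside. Resets, descents and the remaining jumps enter it with total flux at most $C\theta(\beta N^{-2}+D_\theta+R)$. Therefore
$$\nu(\mathcal B_\theta)\le CN\theta\,e^{NV(\theta+2N^{-1/2})}\big[\beta N^{-2}+\beta N^{-3/2}e^{-NV(\theta)}+R\big]. \tag{16}$$

Taking $\theta=N^{-0.9}$ gives $\nu(\mathcal B_\theta)\le CN^{-1.4}$. Hence $Z\le C\zeta$, and (15) gives $R\le CN^{-1/2}e^{-\Lambda}$.

Now take $\theta=(1-\epsilon)p_N$ for fixed $\epsilon\in(0,1)$. Then $\theta\le C\sqrt{\Lambda/N}$, and
$$NV(\theta+2N^{-1/2})\le\min\{(1-c_\epsilon)\Lambda,\ NV(\theta)+C\sqrt\Lambda\}.$$
Using $\beta\le N^{3/2}e^{-\Lambda}$ and $\beta\le\sqrt\beta$ in (16), we get
$$\nu(\mathcal B_\theta)\le C\sqrt\Lambda\,\big(e^{-c_\epsilon\Lambda}+e^{C\sqrt\Lambda-\Lambda/2}\big)\to0 .$$

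*Large offers.* If $\Lambda=\log(N^{3/2}/\beta)$, then $\zeta=\beta N^{-3}$, and (14) gives $\int p(p-p_N)_+\,d\nu\le C/N=o(p_N^2)$. Otherwise $p_N=1/2$. In that case (12) and the second term of (14) give $\nu(p\ge1/2+\epsilon)\to0$ for every $\epsilon>0$.

In both cases $\nu(I)=o(p_N)$ and $\langle(p-p_N)_+\rangle=o(p_N)$. Since $q\le p$ outside $I$, the bound on small demands completes the proof. ∎

### E. Proof of Theorem 3

**Part (a).** The definitions give $K'=1/2-Q$, $Q(0)=0$ and $Q(1)=1$. The function $y=1/2-Q$ satisfies $y''=2h(zy'+2y)$. Consequently,
$$\big(e^{-hz^2}yy'\big)'=e^{-hz^2}\big(y'^2+4hy^2\big)>0,$$
because $y$ and $y'$ cannot vanish together. Thus $y$ has a single, simple zero, and $yy'$ is negative before it and positive after it. It follows that $Q'>0$ on $[0,1]$. Let $F_*=Q^{-1}$.

Atomless states remain atomless, and exactly one offer is accepted in almost every encounter. If group $k$ has mass $w_k$, then $\phi_k=w_k^2/2$. Put $r_k=w_k^2/\sum_iw_i^2$. Let $F_k$ be the normalized distribution function of offers in group $k$, and put $I_k(p)=\int_p^1(1-F_k)$. Integrating (1) over $[0,p]$ gives
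$$\frac{d}{dt}\big(w_jF_j(p)\big)=\sum_km_{kj}r_k\,\mathcal R\big(F_k(p),p,I_k(p)\big)-w_jF_j(p), \tag{17}$$
where
$$\mathcal R(y,p,I)=(1-u)y\big[y+2p(1-y)+2I\big]+up .$$
The function $\mathcal R$ is nondecreasing in $y\in[0,1]$.

The masses obey $\dot w_j=\sum_km_{kj}r_k-w_j$. Since $\max_kw_k\ge1/M$ and migration is irreducible, all masses are eventually bounded below. By (17), $F_j(p)$ is asymptotically a weighted average of past values of $\mathcal R$, and the weight of any fixed initial period tends to zero.

Put $I_*(p)=\int_p^1(1-F_*)$ and $\mathcal R_p(y)=\mathcal R(y,p,I_*(p))$. Since $K(z)=\int_z^1(Q-1/2)$,
$$\mathcal R_{Q(z)}(z)=(1-u)z(1+2K(z))+uQ(z)=z .$$
We can therefore write $\mathcal R_p(y)-y=(F_*(p)-y)\ell(p,y)$, where $\ell$ is continuous and affine in $y$.

Differentiating the fixed-point identity in $p$ gives $\ell(p,F_*(p))=u/F_*'(p)>0$. Also $\ell(p,0)=up/F_*(p)>0$ for $p>0$. By compactness, there is $c>0$ such that $\ell\ge c$ whenever $0\le y\le F_*(p)+c$.

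Define $F^+=\limsup_t\max_jF_j$ and $F^-=\liminf_t\min_jF_j$. Suppose that $F^\pm=F_*$ on $(\theta,1]$, which is vacuous for $\theta=1$. Let $D$ be the supremum of $|F^\pm-F_*|$ on $[\theta-\epsilon,\theta]\cap[0,1]$. On this interval, $F^\pm\le F_*(\theta)\le F_*+c$ for small $\epsilon$, and $\limsup_t|I_k-I_*|\le\epsilon D$. The averaging property gives
$$F^+\le\mathcal R_p(F^+)+2\epsilon D,\qquad F^-\ge\mathcal R_p(F^-)-2\epsilon D .$$
Thus $D\le2\epsilon D/c$, so $D=0$ when $\epsilon<c/2$. The same $\epsilon$ works for all $\theta$, and finitely many steps prove convergence on $[0,1]$.

The limiting mean is $1/2+K(0)$, which is (2). Let $\mathcal J(h)$ denote the integral in (2). It vanishes at $h=0$ and as $h\to\infty$, and $\mathcal J'(0)=1/12$. Moreover,
$$e^{h/4}\mathcal J'(h)=\int_0^1r^2\big(r-\tfrac12\big)e^{-h(r^2-1/4)}dr$$
is strictly decreasing in $h$. Hence $\mathcal J'$ changes sign exactly once.

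**Part (b).** We may assume $u\le1/2$. Constants now depend only on $M$ and $v$. Put $x=\sum_jx_j$ and $\pi=\sum_k\pi_k$. All $m_{kj}\ge c$, so at equilibrium $x_j\ge cx$, $\pi_k\ge c\pi$ and $x\ge u\mu$.

Let $\varrho(s)$ be the Perron root of the matrix $\big((1-u)m_{kj}\pi_k(s)/\Phi\big)_{j,k}$, and put $\delta(s)=\Phi(1-\varrho(s))$. Unless this matrix vanishes, its entries are comparable, and so are the entries of its Perron vectors. Multiplying the equilibrium equation by the left Perron vector gives
$$\delta>0\ \ \mu\text{-a.e.},\qquad \delta(s)\,x(ds)\le Cu\,\mu(ds). \tag{18}$$
The derivative formula for a simple eigenvalue also shows that
$$\pi_k(s')\ge\pi_k(s)\ \text{for all }k\quad\Longrightarrow\quad\delta(s)-\delta(s')\ge c\,(\pi(s')-\pi(s)). \tag{19}$$

Since $\alpha<1$, (18) implies $\delta(p,0)\ge0$ for every $p$. In the continuum, this uses right-continuity of the payoffs in $p$ and continuity at $q=0$; the case $p=1$ follows from (19).

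Put $G(p)=x\{q'\le p\}$ and $H(q)=\int_{p'<q}p'\,dx$. Then $\pi(p,q)=(1-p)G(p)+\int p'\,dx-H(q)$. By (19), $\delta(p,q)\ge cH(q)$.

There is also a small constant $\kappa>0$ with the following property. If $r<p$, $G(r)\ge1/2$ and $G(p)-G(r)\le\kappa(p-r)$, then offering $r$ earns at least $c(p-r)$ more than offering $p$ in every group. In that case,
$$\delta(p,q)\ge c\,(p-r+H(q)). \tag{20}$$

Choose a large constant $K_1$, and let $p_*$ be the largest admissible value with $H(p_*)\le K_1u$. It exists because $H$ is left-continuous. By (18), $G(p)-G(p_*)\le\kappa(p-p_*)$ for $p\ge p_*$. Taking $p=1$ gives $G(p_*)\ge1-\kappa$. Thus (20) holds with $r=p_*$, and (18) bounds the mean offer by $p_*+Cu$.

It remains to treat $p_*\ge K_2(\sqrt u+\Delta^{1/3})$, where $K_2$ is large. Choose an admissible $r\in[p_*/3,2p_*/3]$. Since $x\ge u\mu$, we have $H(r)\ge cup_*^2$. We bound the mass of players with demands in $(r,p_*]$ according to their offers.

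- Offers in $[r,p_*)$ contribute at most $H(p_*)/r\le3K_1u/p_*$.
- Offers of at least $p_*$ contribute at most $C\big(up_*\log(1/u)+\Delta/p_*^2\big)$. This follows by integrating (18) with $\delta\ge c(p-p_*+H(r))$.
- Among offers below $r$, those of at least $t$ contribute at most $H(r)/t$. Those below $t$ contribute at most $Cup_*(t+\Delta)/H(r)$, by (18). Taking $t=H(r)/\sqrt{up_*}$ gives $C(\sqrt{up_*}+\Delta/p_*)$.

For large $K_2$, the sum is at most $\kappa p_*/3$. Therefore (20) holds with this $r$ for all $p\ge p_*$, and gives $\delta(p,q)\ge cp$ there. By (18), the mean offer is at most $H(p_*)+Cu\le Cu$. ∎
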